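\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emp}{\widehat{\Pi}}
\newcommand{\what}{\widehat{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{When Do Online Algorithms Generalize\\ on Strongly Mixing Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

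\begin{document}
\maketitle

\begin{abstract}
Agarwal and Duchi proved that stable online algorithms generalize on $\beta$-mixing data and asked whether $\alpha$-mixing is enough. We characterize the bounded losses for which it is. If mixing is measured as in their work, between the past and a single future sample, stable algorithms generalize exactly when the loss functions can be sandwiched between kernel machines of bounded norm. The quality of the best sandwich is the quantity that replaces the $\beta$-mixing coefficient in their bound. For Rosenblatt's coefficients and online learnable losses, stable algorithms generalize exactly when the metric that the loss induces on distributions contains no expanders. For losses with a sign symmetry, which include classification and linear losses, the converses are impossibility theorems: no estimator learns if the first condition fails, and no low-regret algorithm learns if the second fails. We apply the results to convex learning in general norms and to linear classifiers.
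\end{abstract}

\section{Introduction}

A regret bound says that an online algorithm did well on the examples it saw. To conclude that it will do well on new examples, one needs an assumption on the source of the data. Independence suffices, as Cesa-Bianchi, Conconi and Gentile showed~\cite{CCG}. Agarwal and Duchi~\cite{AD} weakened this to $\beta$-mixing for algorithms whose hypotheses move slowly. Their argument rests on one fact: a hypothesis computed from the past has nearly its true risk on a sample taken far enough in the future. They closed by asking whether online algorithms can generalize when the data are only $\alpha$-mixing.

The difficulty is that $\alpha$-mixing controls one fixed function of the future at a time, whereas the algorithm chooses its function after looking at the past. Related analyses of online methods avoid this by assuming mixing in total variation or directly at the level of the losses~\cite{DAJJ,CMS,ACN}, or by measuring risk under the conditional laws along the observed path~\cite{DT}. The same divide appears for empirical processes. Uniform laws of large numbers pass from independent to $\beta$-mixing data~\cite{ND,Yu}, while the results for $\alpha$-mixing give sufficient conditions, typically through brackets or supremum-norm covers~\cite{AP,MM,SC,EP}. Adams and Nobel~\cite{AN} and van Handel~\cite{vH} treat each fixed ergodic process, but their theorems give no sample size valid for all processes with a given mixing rate. We know of no earlier necessary and sufficient condition for such a guarantee.

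In this paper we give one for each of the two natural readings of the question. Agarwal and Duchi measure dependence between the past and a \emph{single} future sample. For the corresponding $\alpha$-coefficient, we show that generalization of all stable algorithms, uniform convergence, and (for symmetric losses) learnability by any method are equivalent to one approximation property (Theorem~\ref{thm:weak}). The property is that, under every distribution, each loss function lies between two functions that are close on average and have bounded norm in a common reproducing kernel Hilbert space. Kernel methods are known to tolerate $\alpha$-mixing. The theorem says that, in this sense, every loss that tolerates it does so because of a kernel. The relation is quantitative and tight up to constants (Theorem~\ref{thm:dual} and Corollary~\ref{cor:minimax}).

Rosenblatt's coefficient involves the \emph{whole} future, and there the answer is different. For online learnable losses, stable algorithms generalize if and only if distributions, compared through the losses, embed on average in Hilbert space (Theorem~\ref{thm:strong}). Equivalently, the only obstruction is a reversible Markov chain that has a spectral gap and yet moves arbitrarily slowly in this metric. If the loss is symmetric and such chains exist, they defeat every low-regret algorithm, stable or not. Neither condition depends on the mixing rate.

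Our proofs borrow several tools. The duality between fooling a function and sandwiching it is modeled on Bazzi's theorem for bounded independence~\cite{Bazzi}. Related dualities for factorization through Hilbert space are due to Linial and Shraibman~\cite{LS} and Pisier~\cite{Pisier}, and the use of Grothendieck's inequality for mixing variables appears in Dehling~\cite{Dehling}. The duality between spectral gaps and average embeddings comes from~\cite{LLR,Naor}. Lemma~\ref{lem:james} adapts James's criterion for super-reflexivity~\cite{James}.

\section{Setup, Assumptions, and Notation}

Samples lie in a standard Borel space $\X$, and the loss $F:\W\times\X\to[-1,1]$ is measurable in its second argument. We assume that $\W$ is separable under $d(w,v)=\sup_x|F(w;x)-F(v;x)|$. Let $\HH=\{\pm F(w;\cdot):w\in\W\}$. For a signed measure $D$ write
\[
Dh=\int h\,dD,\qquad D(w)=\int F(w;x)\,dD(x),\qquad \|D\|=\sup_{h\in\HH}Dh .
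\]
Hilbert space norms are written $|\cdot|$. The loss is \emph{symmetric} if there is a measurable map $x\mapsto\bar x$, called reflection, with $F(w;\bar x)=-F(w;x)$. Examples are the classification loss $-y\,w(z)$ on pairs $x=(z,y)$ and linear losses on a symmetric set.

The samples $x_1,x_2,\ldots$ have a common marginal $\Pi$. The risk is $f(w)=\Pi(w)$, the empirical measure of the first $n$ samples is $\emp_n$, and $\F_t=\sigma(x_1,\ldots,x_t)$.

\begin{definition}[$\alpha$-mixing]
For $\sigma$-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)=\sup|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\mathcal A$ and $B\in\mathcal B$. The \emph{weak} and \emph{Rosenblatt} coefficients are
\[
\alpha_1(k)=\sup_t\alpha\big(\F_t,\sigma(x_{t+k})\big),\qquad
\alpha_\infty(k)=\sup_t\alpha\big(\F_t,\sigma(x_s:s\ge t+k)\big).
\]
A \emph{profile} is a positive non-increasing sequence $b(k)\to0$.
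\end{definition}

For a random probability measure $P$ with mean $\Pi$, set
\[
\dep(P)=\sup_{|v|\le1}\E|Pv-\Pi v|,
\]
where $v$ ranges over deterministic measurable functions. If $P$ is the conditional law of $x$ given $\mathcal A$, then $\dep(P)=4\alpha(\mathcal A,\sigma(x))$.

Grothendieck's inequality states that the supremum of a bilinear form over functions bounded by one grows by a factor less than $2$ when the functions may take values in the unit ball of a Hilbert space~\cite{PisierGT}. For maps $\phi$ and random vectors $U,V$ with values in that ball, it gives
\begin{equation}\label{eq:groth}
\E|P\phi-\Pi\phi|\le2\dep(P),\qquad
\big|\E\ip UV-\ip{\E U}{\E V}\big|\le8\,\alpha(\sigma(U),\sigma(V)).
\end{equation}

An online algorithm knows the horizon $n$ and chooses $w(t)$ from $x_1,\ldots,x_{t-1}$ and an independent random seed. Taking suprema over fixed sequences, define
\[
\rho_n=\sup\frac1n\,\E\Big[\sum_{t\le n}F(w(t);x_t)-\inf_w\sum_{t\le n}F(w;x_t)\Big],\qquad
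\kappa_n=\sup\frac1n\,\E\sum_{t<n}d(w(t),w(t+1)).
\]
The algorithm has \emph{low regret} if $\limsup\rho_n\le0$, and it is \emph{stable} if $\kappa_n\to0$. A low-regret algorithm can always be made stable: hold its hypothesis fixed on $\lfloor\sqrt n\rfloor$ equal blocks and feed it one uniformly chosen sample from each.

The output $\what_n$ is a uniformly random iterate. For convex losses the average iterate is at least as good, and for linear losses it has the same risk. We have
\begin{equation}\label{eq:gap}
\E f(\what_n)-\inf f\le\rho_n+\E\gap_n,\qquad\text{where}\quad
\gap_n=\frac1n\sum_{t\le n}\big[f(w(t))-F(w(t);x_t)\big].
\end{equation}
The left side is the \emph{excess risk}.

Finally, for independent random signs $\sigma_t$, let $\Rad_m=\sup\E\|\frac1m\sum_{t\le m}\sigma_t\delta_{z_t}\|$, with the supremum over points $z_1,\ldots,z_m$. The sequential Rademacher complexity $\SR_m\ge\Rad_m$ allows $z_t$ to depend on $\sigma_1,\ldots,\sigma_{t-1}$~\cite{RST}. We call the loss \emph{online learnable} if $\SR_m\to0$. A symmetric loss with a low-regret algorithm has this property: feeding the algorithm $z_t$ or $\bar z_t$ according to $\sigma_t$, and centering at one fixed hypothesis, gives $\SR_m\le2\rho_m+m^{-1/2}$.

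\section{Generalization under weak $\alpha$-mixing}\label{sec:weak}

The conditional law $P$ of a distant sample has small $\dep(P)$. What an online algorithm needs is small $\E\|P-\Pi\|$, in which the supremum is inside the expectation. We first compute the cost of this exchange. We then derive generalization bounds and prove their converse.

\begin{definition}[Kernel sandwiches]
Let $\Pi$ have finite support. An \emph{$(e,\lambda)$-sandwich} consists of a map $\phi$ from the support to the unit ball of a Hilbert space, and vectors $\theta_h$ with $|\theta_h|\le\lambda$ for $h\in\HH$, such that $g_h=\ip{\theta_h}{\phi(\cdot)}$ satisfies
\[
g_h\ge h\ \text{ on the support of }\Pi,\qquad \Pi(g_h-h)\le e .
\]
Let $S_\Pi(r)$ be the infimum of $e+r\lambda$ over all sandwiches, and let $S(r)=\sup_\Pi S_\Pi(r)$. The loss is \emph{sandwiched} if $S(r)\to0$ as $r\to0$.
\end{definition}

Since $\HH=-\HH$, each loss function is bounded on both sides. Being sandwiched means that for every $e>0$ one value of $\lambda$ works for all $\Pi$. The feature map may depend on $\Pi$.

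\begin{theorem}\label{thm:dual}
Let $\Pi$ have finite support and let $r>0$. Let $D_\Pi(r)$ be the supremum of $\E\|P-\Pi\|$ over random probability measures with mean $\Pi$ and $\dep(P)\le r$. Then
\[
\tfrac12D_\Pi(r)\le S_\Pi(r)\le7D_\Pi(r)+8r .
\]
\end{theorem}

\begin{proof}
Given a sandwich, $Ph-\Pi h\le Pg_h-\Pi g_h+e\le\lambda|P\phi-\Pi\phi|+e$ for all $h$. The first inequality follows from~\eqref{eq:groth}.

For the second, write $D=D_\Pi(r)\le2$. For $s>r$, replacing $P$ by $\Pi+(r/s)(P-\Pi)$ shows that $D_\Pi(s)\le Ds/r$. Hence $D_\Pi(s)\le D+Ds/r$ for all $s\ge0$. We may assume $\HH$ is finite, by taking an $\eta$-net on the support of $\Pi$, adding $\eta$ to the majorants, and letting $\eta\to0$.

Let $\pi$ be any law of a pair $(h,x)$, with $x$ in the support of $\Pi$, and let $\mu$ be the law of $h$. Put
\[
M_\pi(h,x)=\pi(h,x)-\mu(h)\Pi(x),\qquad s=\max_{u,v}\sum_{h,x}M_\pi(h,x)u(h)v(x),
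\]
where $u$ and $v$ take values $\pm1$. Taking $u\equiv1$ shows that the law of $x$ is within $s$ of $\Pi$ in $\ell_1$. So there is $x'\sim\Pi$ with $\Pr(x'\ne x)\le s/2$. The conditional law $P$ of $x'$ given $h$ has mean $\Pi$ and $\dep(P)\le2s$. Therefore
\[
\sum_{h,x}M_\pi(h,x)h(x)\le s+D_\Pi(2s)\le D+\lambda_0s,\qquad\lambda_0=1+2D/r .
\]
Thus for every $\pi$ there is a matrix $A$ in the convex hull of the matrices $\lambda_0u\otimes v$ such that
\[
\sum_{h,x}M_\pi(h,x)\big(h(x)-A(h,x)\big)\le D .
\]
The left side is affine in $\pi$ and in $A$. By the minimax theorem, a single convex combination $A=\lambda_0\sum_jp_ju_j\otimes v_j$ works for all $\pi$. Point masses $\pi$ give
\[
h(x)\le g_h(x):=\Pi h+D+\lambda_0\sum_jp_ju_j(h)\big(v_j(x)-\Pi v_j\big),
\]
and $\Pi(g_h-h)=D$. We have $g_h=\ip{\theta_h}{\phi}$ for
\[
\phi(x)=\tfrac1{\sqrt2}\Big(1,\big(\tfrac12\sqrt{p_j}\,(v_j(x)-\Pi v_j)\big)_j\Big),\qquad
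\theta_h=\sqrt2\Big(\Pi h+D,\big(2\lambda_0\sqrt{p_j}\,u_j(h)\big)_j\Big).
\]
Here $|\phi|\le1$ and $|\theta_h|\le\sqrt2(3+2\lambda_0)$. So $S_\Pi(r)\le D+\sqrt2(5r+4D)\le7D+8r$.
\end{proof}

The upper bound on $D_\Pi$ extends to all marginals. It replaces Lemma~1 of~\cite{AD}.

\begin{lemma}\label{lem:look}
Every random probability measure $P$ with mean $\Pi$ and $\dep(P)\le r$ satisfies $\E\|P-\Pi\|\le2S(r)$.
\end{lemma}

\begin{proof}
By separability and monotone convergence, it suffices to bound the supremum over a finite part of $\HH$. Choose a measurable map $\X\to\X$ with finite range that changes each of these functions by at most $\eta$. Pushing $P$ forward does not increase $\dep(P)$. Apply the first inequality of Theorem~\ref{thm:dual} and let $\eta\to0$.
\end{proof}

\begin{theorem}\label{thm:bound}
For every online algorithm, every process and every integer $\tau\ge1$,
\begin{equation}\label{eq:bound}
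|\E\gap_n|\le2S\big(4\alpha_1(\tau)\big)+2(\tau-1)\Big(\kappa_n+\frac1n\Big).
\end{equation}
Moreover, $\E\|\emp_n-\Pi\|\le2S(r_n)$, where $r_n^2=\frac1n\big(1+8\sum_{k=1}^{n-1}\alpha_1(k)\big)$.
\end{theorem}

\begin{proof}
We use the time shift of~\cite{AD}. The first $\tau-1$ terms of $n\gap_n$ are at most $2$ each in absolute value. In the others, replace $w(t)$ by $w(t-\tau+1)$, at a total expected cost of at most $2(\tau-1)n\kappa_n$. The new hypothesis is determined by $\F_{t-\tau}$ and the seed. So the mean of the $t$th term is at most $\E\|P-\Pi\|$ in absolute value, where $P$ is the law of $x_t$ given $\F_{t-\tau}$. Lemma~\ref{lem:look} gives~\eqref{eq:bound}.

For $|v|\le1$, the covariance of $v(x_t)$ and $v(x_{t+k})$ is at most $4\alpha_1(k)$. Hence $\dep(\emp_n)\le r_n$, and Lemma~\ref{lem:look} applies again.
\end{proof}

If $S(r)=O(r^c)$ for some $c>0$, mixing is geometric, and $\rho_n,\kappa_n=O(n^{-1/2})$, then the excess risk is $O(\log n/\sqrt n)$. This is the rate obtained in~\cite{AD} under $\beta$-mixing.

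The function $S$ in~\eqref{eq:bound} cannot be essentially improved, even if $\alpha_1$ is replaced by $\alpha_\infty$. Let $P$ nearly attain $D_\Pi(r)$, let $h=\pm F(w;\cdot)$ nearly maximize $(P-\Pi)h$, and draw $x\sim P$. Take independent copies $(h_t,x_t)$, and attach $h_{t+1}$ to the $t$th sample as a tag that the loss ignores. Then $\alpha_\infty(1)\le r/4$. One of the two signs accounts for half of $\E(P-\Pi)h$. Playing $w$ when that sign occurs, and a fixed hypothesis otherwise, gives $|\E\gap_n|\ge D_\Pi(r)/2-r-O(1/n)$.

We now turn to lower bounds for arbitrary methods. They rest on the fact that a weakly mixing process can imitate independent samples from the wrong distribution.

\begin{lemma}\label{lem:block}
Let $b$ be a profile, and let $Q$ be a random probability measure with $\dep(Q)\le b(L)$. There is a stationary process with marginal $\E Q$ and $\alpha_1\le b$ with the following property. Conditionally on an event of probability at least $1-n/L$, its first $n$ samples are distributed as an i.i.d.\ sample from a single draw of $Q$.
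\end{lemma}

\begin{proof}
Cut time into blocks of length $L$ with a uniformly random offset. In each block, sample i.i.d.\ from an independent copy of $Q$. Conditioning on the offset and all the copies, Jensen's inequality gives $\alpha_1(k)\le\dep(Q)/4$ for all $k$. For $k\ge L$, the sample $x_{t+k}$ lies in a later block than $x_t$, so $\alpha_1(k)=0$. The event is that times $1,\ldots,n$ share a block.
\end{proof}

\begin{corollary}\label{cor:minimax}
Consider the minimax value of $\E\sup_w|\widehat f(w)-f(w)|$ over estimators $\widehat f$ based on $n$ samples.
\begin{enumerate}
\item[(i)] Over processes with $\dep(\emp_n)\le r$, where $r\ge2/\sqrt n$, it lies between $(S(r)-8r)/28$ and $2S(r)$.
\item[(ii)] Over stationary processes with $\alpha_1\le b$, it is at least $(S(r)-8r)/21$ with $r=b(2n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{lem:look}. Let $\widehat f$ have worst-case error $\eta$, and apply it to an i.i.d.\ sample from a random $P$ with mean $\Pi$. Since i.i.d.\ processes are allowed, $\widehat f$ is within $\eta$ of $P(\cdot)$ in expectation.

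For (i), take $\dep(P)\le r/2$. Unconditionally, the sample has marginal $\Pi$ and $\dep(\emp_n)\le r/2+n^{-1/2}\le r$. So $\widehat f$ is also within $\eta$ of $\Pi(\cdot)$, and $2\eta\ge D_\Pi(r/2)\ge D_\Pi(r)/2$. For (ii), take $\dep(P)\le b(2n)$. Lemma~\ref{lem:block} with $L=2n$ shows that $\widehat f$ is within $2\eta$ of $\Pi(\cdot)$, so $3\eta\ge D_\Pi(r)$. In both cases apply Theorem~\ref{thm:dual}.
\end{proof}

Part (i) says that $S$ converts a rate in the ergodic theorem for single functions into the best possible uniform rate. We can now state the first characterization.

\begin{theorem}\label{thm:weak}
Fix any profile $b$. The following are equivalent, where limits are uniform over processes with $\alpha_1\le b$.
\begin{enumerate}
\item[(a)] The loss is sandwiched.
\item[(b)] $\E\|\emp_n-\Pi\|\to0$.
\item[(c)] Every stable online algorithm has $\E\gap_n\to0$.
\end{enumerate}
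For a symmetric loss they are also equivalent to:
\begin{enumerate}
\item[(d)] Some estimator $\what_n\in\W$, possibly randomized, has excess risk tending to zero.
\end{enumerate}
The same holds if only stationary processes are allowed.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:bound} shows that (a) implies (b) and (c). Approximate empirical risk minimization shows that (b) implies (d).

Suppose (a) fails. By Theorem~\ref{thm:dual} there is $\eps>0$ such that, for every $r>0$, some $P$ with mean $\Pi$ has $\dep(P)\le r$ and $\E\|P-\Pi\|\ge\eps$. Below, $n$ is fixed and $o(1)$ refers to $r\to0$. By Lemma~\ref{lem:block}, a guarantee for stationary processes with $\alpha_1\le b$ holds up to $o(1)$ for an i.i.d.\ sample from any random $Q$ with $\dep(Q)\le r$, the risk being measured under $\E Q$.

Fix $w_0\in\W$. Since $\E|(P-\Pi)(w_0)|\le r$,
\begin{equation}\label{eq:osc}
\E\Big[\sup_w(P-\Pi)(w)+\sup_w(\Pi-P)(w)\Big]\ge\eps-o(1).
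\end{equation}
We also use a dichotomy from~\cite{ABCH}. Either $\Rad_m\to0$, or for some $\gamma>0$ there are arbitrarily large $\gamma$-shattered sets. On such a set there is a function $s$ for which every pattern of inequalities $F(w;z)\ge s(z)+\gamma$ or $F(w;z)\le s(z)-\gamma$ is realized by some $w$.

\emph{Failure of (b).} Sample from $P$. Jensen's inequality gives $\E\|\emp_n-\Pi\|\ge\eps$.

\emph{Failure of (c).} Suppose first that $\Rad_m\to0$. Sample from $P$, play $w_0$ for $m=\lfloor n/2\rfloor$ rounds, and then play a near-maximizer of $\pm(\emp_m-\Pi)(w)$. This algorithm switches once, so it is stable. By symmetrization, $\E\|\emp_m-P\|\le2\Rad_m$. By~\eqref{eq:osc}, one choice of sign gives
\[
|\E\gap_n|\ge\tfrac12\big(\eps/2-4\Rad_m\big)-o(1).
\]

Otherwise, identify a $\gamma$-shattered set with the plane $\mathbb F_q^2$, for a large prime $q$, and let $Q$ be uniform on a uniformly random line. Two samples from $Q$ coincide with probability $1/q$ and are otherwise a uniform pair of distinct points. Hence $\Var(Qv)\le1/q$ for $|v|\le1$, and
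\begin{equation}\label{eq:line}
\dep(Q)\le q^{-1/2}.
\end{equation}
With probability $1-1/q$ the first two samples determine the line. The algorithm then switches to a hypothesis with loss at most $s-\gamma$ on the line and at least $s+\gamma$ off it. As $q\to\infty$, its expected gap is at least $2\gamma(1-2/n)-o(1)$.

\emph{Failure of (d).} If there are arbitrarily large $\gamma$-shattered sets, (d) fails already for i.i.d.\ data. Indeed, reflect each of $m\gg n$ shattered points at random, and sample uniformly from the result. On average the best risk is at most $-\gamma$, while any estimator has risk at least $-n/m$.

So assume $\Rad_K\le\eps/8$ for some $K$. Let $P_1,\ldots,P_K$ be independent copies of $P$, and put $\Delta_i=\sigma_i(P_i-\Pi)$ with independent random signs. By~\eqref{eq:osc} and Jensen's inequality,
\begin{equation}\label{eq:two}
\E\inf_w\Delta_i(w)\le-\eps/2+o(1),\qquad
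\E\inf_w\sum_{i\le K}\Delta_i(w)\ge-2K\Rad_K .
\end{equation}
For any $c_1,\ldots,c_K\in[-1,1]$ there is a probability measure $Q$ with
\begin{equation}\label{eq:mix}
Q(w)=\frac1{2K}\sum_{i\le K}c_i(P_i-\Pi)(w).
\end{equation}
To sample from it, choose $i$ uniformly and toss a fair coin. On heads, draw from $P_i$ and reflect with probability $(1-c_i)/2$. On tails, draw from $\Pi$ and reflect with probability $(1+c_i)/2$.

Take $c_i=\sigma_i$, and run an estimator with worst-case excess risk $\eta$ on an i.i.d.\ sample from $Q$. This one experiment has $K$ interpretations. Conditionally on the signs and on $P_i$, we have $\dep(Q)\le r$, and the mean of $Q$ has risk function $\Delta_i/(2K)$. Hence, for every $i$,
\[
\E\Delta_i(\what_n)\le\E\inf_w\Delta_i(w)+2K\eta+o(1).
\]
Averaging over $i$ and using~\eqref{eq:two} gives $-2\Rad_K\le-\eps/2+2K\eta$. Thus $\eta\ge\eps/(8K)$ for every $n$.
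\end{proof}

\section{Generalization under Rosenblatt mixing}

The process in Lemma~\ref{lem:block} need not have small Rosenblatt coefficients, because the past and the future may each reveal $Q$. The right condition is therefore weaker, and it concerns the geometry of the pseudometric $\|Q-Q'\|$ on distributions.

\begin{definition}[Average embeddings]
Let $P$ be a random probability measure with finitely many values, and let $P'$ be an independent copy. Define
\[
V(P)=\sup_\psi\E|\psi(P)-\psi(P')|^2,
\]
where $\psi$ maps the values of $P$ to Hilbert space and satisfies $|\psi(Q)-\psi(Q')|^2\le\|Q-Q'\|$. Let
\[
\Lambda(\delta)=\sup\{\E\|P-\E P\|:V(P)\le\delta\}.
\]
The loss is \emph{expander-free} if $\Lambda(\delta)\to0$ as $\delta\to0$.
\end{definition}

The name is explained by the following instance of the duality in~\cite{LLR,Naor}. The \emph{speed} of a stationary continuous-time chain on distributions is the expected total length, in $\|\cdot\|$, of its jumps per unit time.

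\begin{lemma}\label{lem:chain}
$V(P)$ is the infimum of the speeds of stationary reversible chains that have the same marginal law as $P$ and spectral gap at least one.
\end{lemma}

\begin{proof}
Let $P$ take values $Q_i$ with probabilities $\mu_i>0$. Then $V(P)$ is a semidefinite program in the Gram matrix of $\psi$. Its dual minimizes $\sum_{i,j}c_{ij}\|Q_i-Q_j\|$ over symmetric $c\ge0$ such that
\[
\sum_{i,j}c_{ij}(u_i-u_j)^2\ge\sum_{i,j}\mu_i\mu_j(u_i-u_j)^2\qquad\text{for all real vectors }u.
\]
Large $c$ is strictly feasible modulo constant vectors, so there is no duality gap. For the reversible chain with jump rates $c_{ij}/\mu_i$, the objective is the speed, and the constraint says that the spectral gap is at least one.
\end{proof}

To pass from an arbitrary mixing process to this condition, we show that some average of past samples must be close to some average of future samples. Here online learnability enters.

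\begin{lemma}\label{lem:james}
Suppose $\SR_T<\delta/4$, and let $N=2^T\lceil4/\delta\rceil+1$. For any random points $z_1,\ldots,z_N$ on a finite probability space, there are $j<N$ and deterministic probability vectors $p,p'$ with
\[
\E\Big\|\sum_{i\le j}p_i\delta_{z_i}-\sum_{i>j}p'_i\delta_{z_i}\Big\|\le\delta .
\]
\end{lemma}

\begin{proof}
Suppose not. For each $j$, the minimax theorem gives a random function $g_j$ in the convex hull of $\HH$ and a number $s_j\in[-1,1]$ such that
\[
\E g_j(z_i)\ge s_j+\delta/2\quad(i\le j),\qquad \E g_j(z_i)\le s_j-\delta/2\quad(i>j).
\]
Some $2^T$ of the numbers $s_j$ lie within $\delta/4$ of a common value $s$. Run a binary search on their indices. At step $t$, let $i_t$ be the smallest index in the upper half of those remaining. Keep the upper half if $\sigma_t=1$ and the lower half otherwise. The final index $j$ satisfies
\[
\sum_{t\le T}\sigma_t\big(\E g_j(z_{i_t})-s\big)\ge T\delta/4 .
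\]
Average over the signs, which removes $s$, and exchange the two expectations. Since $i_t$ depends only on earlier signs, the result is at most $T\SR_T$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:upper}
With $\delta$ and $N$ as in Lemma~\ref{lem:james}, every process and every integer $k\ge1$ satisfy
\[
\E\|\emp_n-\Pi\|\le\Lambda\big(\delta+32\alpha_\infty(k)\big)+\frac{2kN}{n}.
\]
\end{proposition}

\begin{proof}
As in Lemma~\ref{lem:look}, we may assume that the samples take finitely many values. Put $\eps=\Lambda(\delta+32\alpha_\infty(k))$. Let $h\in\HH$ be any function of $x_1,\ldots,x_n$, and let $c_t=\E[h(x_t)-\Pi h]\le2$. It suffices to show that fewer than $kN$ times have $c_t>\eps$.

Otherwise, choose $N$ such times with gaps at least $k$, and apply Lemma~\ref{lem:james} to their samples. We obtain a weighted empirical measure $Y$ of earlier samples, and one $Y'$ of later samples, with
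\[
\E\|Y-Y'\|\le\delta,\qquad\alpha(\sigma(Y),\sigma(Y'))\le\alpha_\infty(k).
\]
Let $P$ equal $Y$ or $Y'$ according to an independent fair coin. The weights are deterministic, so $\E P=\Pi$ and $\E\|P-\Pi\|\ge\E(P-\Pi)h>\eps$.

Take any $\psi$ in the definition of $V(P)$, translated so that $|\psi|\le\sqrt2$. Set $U=\psi(Y)$ and $U'=\psi(Y')$, and write $\Var U=\E|U-\E U|^2$. By~\eqref{eq:groth},
\begin{align*}
\E|\psi(P)-\psi(P')|^2&=\Var U+\Var U'+\tfrac12|\E U-\E U'|^2\\
&\le\E|U-U'|^2+2\big(\E\ip U{U'}-\ip{\E U}{\E U'}\big)\le\delta+32\alpha_\infty(k).
\end{align*}
By the definition of $\Lambda$, this forces $\E\|P-\Pi\|\le\eps$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:strong}
Let the loss be online learnable. Fix a profile with $b(k)\ge e^{-\ell k}$ for some $\ell>0$, such as any geometric or algebraic profile. The following are equivalent, where limits are uniform over processes with $\alpha_\infty\le b$.
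\begin{enumerate}
\item[(a)] The loss is expander-free.
\item[(b)] $\E\|\emp_n-\Pi\|\to0$.
\item[(c)] Every stable online algorithm has $\E\gap_n\to0$.
\end{enumerate}
For a symmetric loss that admits a low-regret algorithm, they are also equivalent to:
\begin{enumerate}
\item[(d)] Some low-regret algorithm, stable or not, has excess risk tending to zero.
\end{enumerate}
The same holds if only stationary processes are allowed.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} shows that (a) implies (b). For (c), cut time into blocks of length $m$ and replace each hypothesis by the first one in its block. This gives
\[
|\E\gap_n|\le\sup\E\|\emp_m-\Pi\|+2m\kappa_n+2m/n,
\]
with the supremum over the allowed processes. So (b) implies (c). Applying~\eqref{eq:gap} to a stable low-regret algorithm shows that (c) implies (d).

Suppose (a) fails. Then there is $\eps>0$ such that, for every $\delta>0$, some $P$ with mean $\Pi$ has $V(P)<\delta$ and $\E\|P-\Pi\|\ge\eps$. Below, $n$ is fixed and $o(1)$ refers to $\delta\to0$. The map $\psi(Q)=Q(w_0)/\sqrt2$ shows that $\Var P(w_0)\le\delta$, so~\eqref{eq:osc} and~\eqref{eq:two} hold again.

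Take a chain of speed at most $\delta$ from Lemma~\ref{lem:chain}, and let $Y_t$ be its state at time $\ell t$. Then
\begin{equation}\label{eq:slow}
\E\|Y_t-Y_0\|\le\delta\ell n=o(1)\qquad(t\le n).
\end{equation}
Given the chain, draw $x_t\sim Y_t$ independently. This process is stationary. By the Markov property, the covariance of a past event and an event at least $k$ steps later equals that of two $[0,1]$-valued functions of $Y_t$ and $Y_{t+k}$. The spectral gap therefore gives $\alpha_\infty(k)\le e^{-\ell k}\le b(k)$.

\emph{Failure of (b) and (c).} Jensen's inequality and~\eqref{eq:slow} give $\E\|\emp_n-\Pi\|\ge\eps-o(1)$. Symmetrization, conditionally on the chain, gives $\E\|\emp_m-Y_0\|\le2\Rad_m+o(1)$. Since $\Rad_m\le\SR_m\to0$, the algorithm in the proof of Theorem~\ref{thm:weak} that switches at $m=\lfloor n/2\rfloor$ again has $|\E\gap_n|\ge\frac12(\eps/2-4\Rad_m)-o(1)$.

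\emph{Failure of (d).} Choose $K$ with $\Rad_K\le\eps/16$, and put $a=\eps/32$. Take independent copies $Y^1,\ldots,Y^K$ of the chain and independent signs. Set
\[
\Delta_i=\sigma_i(Y_0^i-\Pi),\qquad A_i=\Delta_1+\cdots+\Delta_i,\qquad A_0=0.
\]
Fix $i$. We let the first $i-1$ chains move, and we freeze the $i$th and give it a small weight. That is, we draw $x_t$ from the measure $Q_t$ given by~\eqref{eq:mix} with
\[
2K\,Q_t(w)=\sum_{j<i}\sigma_j(Y_t^j-\Pi)(w)+a\Delta_i(w).
\]
Conditionally on the signs and on $Y_0^i$, this process is stationary with $\alpha_\infty\le b$, because the product of the moving chains has the same spectral gap. Its risk function is $a\Delta_i/(2K)$. An algorithm with worst-case excess risk $\eta_n$ therefore satisfies
\begin{equation}\label{eq:risk}
\E\Delta_i(\what_n)\le\E\inf\Delta_i+2K\eta_n/a .
\end{equation}

Now condition instead on all the chains and signs. The samples become independent, and by~\eqref{eq:slow} their laws are within $o(1)$ of $Q_0$ in expectation. The regret bound gives
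\[
\E(A_{i-1}+a\Delta_i)(\what_n)\le\E\inf(A_{i-1}+a\Delta_i)+2K\rho_n+o(1).
\]
Since $\|\Delta_i\|\le2$, we may delete $a\Delta_i$ from both sides at a cost of $4a$. Adding~\eqref{eq:risk} yields
\[
\E\inf A_i\le\E\inf A_{i-1}+\E\inf\Delta_i+4a+2K(\rho_n+\eta_n/a)+o(1).
\]
Sum over $i$, divide by $K$, and use~\eqref{eq:two}. The result is $2K(\rho_n+\eta_n/a)\ge\eps/4$ for every $n$. So a low-regret algorithm cannot have $\eta_n\to0$.
\end{proof}

The next two examples show that the conditions in Theorems~\ref{thm:weak} and~\ref{thm:strong} differ, and that the second is not automatic.

\begin{example}[Expander-free but not sandwiched]
Let $\X$ be the disjoint union of the planes $\mathbb F_q^2$, and let the loss functions be the indicators of points and of lines. This class can be learned online with two mistakes, so $\SR_m\to0$~\cite{RST}. It is not sandwiched: a random line satisfies~\eqref{eq:line} and $\|Q-\E Q\|\ge1-1/q$.

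Let $\Psi(Q)$ list the numbers $Q\{x\}$ for all points and $Q(l)^2-\sum_{x\in l}Q\{x\}^2$ for all lines $l$. Two distinct points lie on at most one line, so $\Psi(Q)$ has $\ell_1$ norm at most $2$. If $t$ is the $\ell_\infty$ distance between $\Psi(Q)$ and $\Psi(Q')$, then $\|Q-Q'\|^2/3\le t\le4\|Q-Q'\|$. Hence
\[
\|Q-Q'\|^4/9\le|\Psi(Q)-\Psi(Q')|^2\le16\|Q-Q'\|.
\]
Taking $\psi=\Psi/4$ gives $\Lambda(\delta)\le4\delta^{1/4}$.
\end{example}

\begin{example}[Online learnable but not expander-free]\label{ex:girth}
Let $G_j$ be expanders of fixed degree whose girths tend to infinity~\cite{LPS}, and let $L_j$ be the square root of the girth. Let $\W=\X$ be their disjoint union. Put $F(w;x)=\exp(-\mathrm{dist}(w,x)/L_j)$ within $G_j$, and $F=0$ between different graphs. Appendix~\ref{app} shows that $\SR_m\to0$.

Let $P=\delta_x$ with $x$ uniform in $G_j$. Typical distances are much larger than $L_j$, so $\E\|P-\E P\|\to1$. Point masses at adjacent vertices are $1/L_j$-close, so the spectral gap gives $V(P)=O(1/L_j)$.
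\end{example}

\section{Convex Losses and Linear Prediction}

We first return to the setting of~\cite{AD}, where the losses are arbitrary convex Lipschitz functions. Let $\W$ be a closed convex subset of the unit ball of a separable Banach space with norm $\|\cdot\|_B$. Suppose $\W$ has a regularizer of the kind used in mirror descent: a lower semicontinuous $\Phi:\W\to[0,1]$ with
\[
\Phi\Big(\frac{u+w}2\Big)\le\frac{\Phi(u)+\Phi(w)}2-\omega(\|u-w\|_B),
\]
where $\omega$ is increasing and positive on $(0,\infty)$. The \emph{linear loss} is $\ip gw$, with $g$ in the dual unit ball.

\begin{corollary}\label{cor:convex}
Fix a profile as in Theorem~\ref{thm:strong}. Some low-regret algorithm has vanishing excess risk, uniformly over convex $1$-Lipschitz losses and processes with $\alpha_1\le b$, if and only if the linear loss is sandwiched. For processes with $\alpha_\infty\le b$, the same holds if and only if the linear loss is expander-free. In both cases the algorithm can be taken stable.
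\end{corollary}

\begin{proof}
The linear loss is symmetric, so necessity follows from Theorems~\ref{thm:weak} and~\ref{thm:strong}.

For sufficiency, fix $\lambda\in(0,1]$ and let $w(t+1)$ minimize $J_t=\frac1t\sum_{s\le t}F(\cdot;x_s)+\lambda\Phi$. Uniform convexity makes minimizing sequences Cauchy, and it gives
\begin{equation}\label{eq:uc}
J_t(u)-J_t(w(t+1))\ge2\lambda\,\omega(\|u-w(t+1)\|_B).
\end{equation}
At $u=w(t)$ the left side is at most $3/t$, so the algorithm is stable. The be-the-leader inequality then bounds its average regret by $\lambda+o(1)$.

Let $w_\lambda$ minimize $f+\lambda\Phi$, and extend the losses to convex $1$-Lipschitz functions on the whole space. Every subgradient of $f$ is the weak-star mean of a measurable selection of subgradients of the losses~\cite{IL}. So there is a selection $g(x)\in\partial F(w_\lambda;x)$ with
\[
\ip{\Pi g}{u-w_\lambda}+\lambda\big(\Phi(u)-\Phi(w_\lambda)\big)\ge0\qquad(u\in\W).
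\]
It follows that $J_t(w_\lambda)-J_t(u)\le2\sup_{w\in\W}|\ip{\emp_tg-\Pi g}{w}|$ for all $u$. The process $g(x_t)$ mixes at least as fast as $x_t$. By part (b) of the relevant theorem, the right side tends to zero in mean, uniformly over losses and processes. By~\eqref{eq:uc}, so does $\|w(t+1)-w_\lambda\|_B$. The excess risk is thus at most $\lambda+o(1)$. Now let $\lambda$ decrease slowly with the horizon.
\end{proof}

For a particular model, sandwiches can be built from simpler ones. Inner products of vectors in a Hilbert ball have $S(r)\le r$, and the property survives the usual operations.

\begin{proposition}
The convex hull of a sandwiched class of functions is sandwiched. If $\HH_1,\ldots,\HH_m$ are sandwiched and $\chi:[-1,1]^m\to[-1,1]$ is continuous, then $\{\chi(h_1,\ldots,h_m):h_i\in\HH_i\}$ is sandwiched.
\end{proposition}

\begin{proof}
For convex hulls, average the vectors $\theta_h$. For sums, take direct sums of feature maps. A uniform approximation error is absorbed by adding a constant. By the Weierstrass theorem, it remains to treat products.

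Since $\pm h_1h_2=(1\pm h_1)(1+h_2)-1\mp h_1-h_2$, it is enough to majorize products of functions $u_1,u_2$ with values in $[0,2]$. Let $g_i\ge u_i$ come from $(e_i,\lambda_i)$-sandwiches. Under the tensor product of the feature maps, $g_1g_2$ has norm at most $\lambda_1\lambda_2$. It majorizes $u_1u_2$ with excess at most $2e_1+\lambda_1e_2$. Choose $e_1$ small, and then $e_2$.
\end{proof}

In particular, Theorem~\ref{thm:weak} applies to neural networks of fixed depth and unlimited width, with continuous activations and loss. It suffices that the inputs and each first-layer weight vector have bounded Euclidean norm, and that each later weight vector has bounded $\ell_1$ norm.

Finally, we compute the modulus for linear classifiers. The proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:half}
Let $F((u,t);(z,y))=-y\sign(\ip uz-t)$, where $z\in\R^p$, $p\ge2$, $y=\pm1$, and $u,t$ are rational. For small $r$,
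\[
c_p\,r^{2/(p+1)}\le S(r)\le C_p\big(r\log(1/r)\big)^{2/(p+1)} .
\]
\end{proposition}

By Corollary~\ref{cor:minimax}, if $\alpha_1(k)\le k^{-\theta}$, no method estimates the risks of all halfspaces at a rate faster than $n^{-2\theta/(p+1)}$. Under algebraic $\beta$-mixing, by contrast, there is a rate whose exponent does not depend on the dimension~\cite{Yu}.

\section{Conclusions}

Under $\beta$-mixing, stability gives generalization for every bounded loss. Under $\alpha$-mixing the loss matters, and the deciding property is a relation to Hilbert space. For the weak coefficients it is one-sided approximation by kernel machines. For Rosenblatt's coefficients it is an average embedding of the space of distributions.

Two questions remain. First, the converse in Theorem~\ref{thm:strong} covers all low-regret algorithms but not all estimators, and we have not characterized learnability by arbitrary methods under Rosenblatt mixing. Second, our bounds match when dependence is measured by $\dep(\emp_n)$, but they do not in general determine the minimax rate for a prescribed profile.

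\appendix
\section{Technical Proofs}\label{app}

\begin{proof}[Online learnability in Example~\ref{ex:girth}]
Fix $M\ge1$. All but finitely many graphs have girth greater than $10ML_j$. The exceptions form a finite class and contribute $O(m^{-1/2})$ to $\SR_m$.

For $w$ in another graph, let $s$ be the first round with $\mathrm{dist}(w,z_s)\le ML_j$. If there is none, every loss of $w$ is at most $e^{-M}$. Otherwise, let $B_s$ be the ball of radius $2ML_j$ around $z_s$. Rounds before $s$, and rounds with $z_t\notin B_s$, contribute at most $e^{-M}$ each. The ball $B_s$ is an isometrically embedded tree containing $w$. Tree metrics embed isometrically in $\ell_1$, so on $B_s$ we can write $F(w;z)=\ip{\phi_s(w)}{\phi_s(z)}$ with unit vectors, where $\phi_s$ depends only on $z_s$. Hence
\[
\Big|\sum_t\sigma_tF(w;z_t)\Big|\le me^{-M}+1+\max_s|Z_s|,\qquad Z_s=\sum_{t>s:\,z_t\in B_s}\sigma_t\phi_s(z_t).
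\]
Each $Z_s$ is a sum of predictable unit vectors with random signs, so $\E|Z_s|^4\le3m^2$. Thus $\E\max_s|Z_s|\le(3m^3)^{1/4}$, and $\limsup\SR_m\le e^{-M}$ for every $M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
Constants depend only on $p$.

\emph{Upper bound.} Treating the two labels separately, it suffices to majorize indicators of halfspaces. Approximate the weights of $\Pi$ by rationals and replace each atom by many nearby copies. We may then assume that $\Pi$ is uniform on a large set in general position; the feature of an atom is the average over its copies.

Matou\v{s}ek's partition theorem~\cite{Mat} divides this set into $O(m^p)$ classes of mass $O(m^{-p})$, such that each halfspace splits $O(m^{p-1})$ classes. Choose one representative per class. By Chazelle and Welzl~\cite{CW}, the representatives can be ordered so that each halfspace separates $O(m^{p-1})$ consecutive pairs.

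Majorize a halfspace by the union of the classes it meets. The excess is $O(1/m)$. In the chosen order, this union consists of $O(m^{p-1})$ intervals, and hence of $O(m^{p-1}\log m)$ disjoint dyadic intervals. Each class lies in $O(\log m)$ dyadic intervals. Their normalized indicators are features with $\lambda=O(m^{(p-1)/2}\log m)$. Take $m$ of order $(r\log(1/r))^{-2/(p+1)}$.

\emph{Lower bound.} Choose a smooth $\zeta$ supported in $[-1,1]$, with $|\zeta|\le1$, vanishing moments of orders $0,\ldots,p-1$, and $\int_0^1\zeta\ne0$. The $p$th derivative of a suitable bump function will do. Its Fourier transform satisfies $|\widehat\zeta(\xi)|^2\le C|\xi|^{p-1}$.

Draw a unit vector $u$, a number $t\in[-1/2,1/2]$ and a sign $\sigma$ uniformly. Under $P$, let $z$ be uniform on the unit ball, and let $\E[y\mid z]=\sigma\zeta((\ip uz-t)/\eps)$. Under $\Pi=\E P$ the labels are fair coins. Halfspaces approaching $(u,t)$ show that $\|P-\Pi\|\ge c\eps$ for small $\eps$.

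For $|v|\le1$, let $v_0(z)$ be $(v(z,1)-v(z,-1))/2$ times the density of $z$. Then
\[
Pv-\Pi v=\sigma\int\zeta\big((\ip uz-t)/\eps\big)v_0(z)\,dz.
\]
Plancherel's identity in $t$, followed by polar coordinates, gives
\[
\E(Pv-\Pi v)^2\le C\eps^2\int_{S^{p-1}}\!\int_\R|\widehat\zeta(\eps\xi)|^2\,|\widehat{v_0}(\xi u)|^2\,d\xi\,du
\le C\eps^{p+1}\int v_0^2\le C\eps^{p+1}.
\]
So $\dep(P)\le C\eps^{(p+1)/2}$, and Lemma~\ref{lem:look} gives $2S(C\eps^{(p+1)/2})\ge c\eps$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACN} B.~Ab\'el\`es, E.~Clerico, and G.~Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. arXiv:2406.12600, 2024.
\bibitem{AN} T.~Adams and A.~Nobel. Uniform convergence of Vapnik--Chervonenkis classes under ergodic sampling. \emph{Ann. Probab.}, 38, 2010.
\bibitem{AD} A.~Agarwal and J.~Duchi. The generalization ability of online algorithms for dependent data. \emph{IEEE Trans. Inform. Theory}, 59, 2013. arXiv:1110.2529.
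\bibitem{ABCH} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 44, 1997.
\bibitem{AP} D.~Andrews and D.~Pollard. An introduction to functional central limit theorems for dependent stochastic processes. \emph{Int. Stat. Rev.}, 62, 1994.
\bibitem{Bazzi} L.~Bazzi. Polylogarithmic independence can fool DNF formulas. \emph{SIAM J. Comput.}, 38, 2009.
\bibitem{CCG} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Trans. Inform. Theory}, 50, 2004.
\bibitem{CMS} S.~Chatterjee, M.~Mukherjee, and A.~Sethi. Generalization bounds for dependent data using online-to-batch conversion. arXiv:2405.13666, 2024.
\bibitem{CW} B.~Chazelle and E.~Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.}, 4, 1989.
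\bibitem{DT} A.~P.~Dawid and A.~Tewari. On learnability under general stochastic processes. arXiv:2005.07605, 2020.
\bibitem{Dehling} H.~Dehling. Limit theorems for sums of weakly dependent Banach space valued random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 63, 1983.
\bibitem{DAJJ} J.~Duchi, A.~Agarwal, M.~Johansson, and M.~Jordan. Ergodic mirror descent. \emph{SIAM J. Optim.}, 22, 2012.
\bibitem{EP} \emph{The empirical process of strongly mixing data}. Preprint, arXiv:2612.26461, 2026.
\bibitem{IL} A.~Ioffe and V.~Levin. Subdifferentials of convex functions. \emph{Trans. Moscow Math. Soc.}, 26, 1972.
\bibitem{James} R.~James. Some self-dual properties of normed linear spaces. \emph{Ann. of Math. Studies}, 69, 1972.
\bibitem{LLR} N.~Linial, E.~London, and Y.~Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 15, 1995.
\bibitem{LS} N.~Linial and A.~Shraibman. Learning complexity vs communication complexity. \emph{Combin. Probab. Comput.}, 18, 2009.
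\bibitem{LPS} A.~Lubotzky, R.~Phillips, and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8, 1988.
\bibitem{Mat} J.~Matou\v{s}ek. Efficient partition trees. \emph{Discrete Comput. Geom.}, 8, 1992.
\bibitem{MM} D.~Modha and E.~Masry. Minimum complexity regression estimation with weakly dependent observations. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem{Naor} A.~Naor. Comparison of metric spectral gaps. \emph{Anal. Geom. Metr. Spaces}, 2, 2014.
\bibitem{ND} A.~Nobel and A.~Dembo. A note on uniform laws of averages for dependent processes. \emph{Statist. Probab. Lett.}, 17, 1993.
\bibitem{Pisier} G.~Pisier. Complex interpolation between Hilbert, Banach and operator spaces. \emph{Mem. Amer. Math. Soc.}, 208, 2010.
\bibitem{PisierGT} G.~Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.}, 49, 2012.
\bibitem{RST} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{J. Mach. Learn. Res.}, 16, 2015.
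\bibitem{SC} I.~Steinwart and A.~Christmann. Fast learning from non-i.i.d.\ observations. In \emph{NIPS}, 2009.
\bibitem{vH} R.~van Handel. The universal Glivenko--Cantelli property. \emph{Probab. Theory Related Fields}, 155, 2013.
\bibitem{Yu} B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.}, 22, 1994.
\end{thebibliography}

\end{document}
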